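# Anchored Variational Estimation for Exponential Random Graph Models with Two-Stars and Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** I propose an estimator for dense exponential random graph models (ERGMs) whose statistics count links, two-stars and triangles with arbitrary covariate weights. The estimator conditions on a randomly chosen fraction $\delta$ of the dyads, which I call anchors. I assume that the parameters and weights are bounded and that the weights are not collinear. For every fixed $\delta\in(0,1)$, I prove that the conditional model is locally asymptotically normal. Near the true parameter, its log-likelihood ratio equals an explicit variational expression up to a vanishing error, and the variational problem is locally strongly concave. No weak dependence condition is needed, so the results cover phase transitions, critical points and strongly negative transitivity. From one network, the estimator is consistent, gives uniformly valid asymptotic confidence intervals, and is computable in polynomial time without simulating networks. If the unconditional mean-field problem also has a unique, uniformly nondegenerate maximizer, letting $\delta$ vanish slowly attains the efficiency of exact maximum likelihood.

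## 1 Introduction

People may link because they have friends in common, or because they resemble each other. The two explanations have different policy implications, and a researcher often has only one network with which to separate them. The ERGM contains both mechanisms, and it arises as the stationary law of a network formation game (Mele, 2017).

Two difficulties stand in the way of likelihood inference. The normalizing constant is a sum over all networks, and simulating the model can take exponential time (Bhamidi et al., 2011). The model can also be irregular. A small change of parameters can move its mass to very different networks (Chatterjee and Diaconis, 2013), and its statistics need not be asymptotically normal (Miao and Zhao, 2026).

Mele and Zhu (2023) replace the normalizing constant by a mean-field optimization problem. Choi (2025) treats the resulting estimator as a bilevel program and adds an $\ell_2$ penalty to give the lower level curvature. Both papers leave consistency open.

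This paper obtains the curvature from the data instead. I select each dyad with probability $\delta$, hold the selected dyads at their observed values, and use the likelihood of the others. The estimator takes a scoring step for the program

$$
\max_\theta\ \ Q_\theta(g)-\Gamma(\theta,\mu(\theta))-\Phi(\theta,\mu(\theta)) \tag{Upper level}
$$

$$
\text{subject to}\quad \mu(\theta)=\arg\max_{\mu\in\mathcal U}\Gamma(\theta,\mu). \tag{Lower level}
$$

Here $Q_\theta$ is the potential, $\Gamma$ is the mean-field objective with the anchors held fixed, $\Phi$ is an explicit correction, and $\mathcal U$ is a box computed from the data.

Section 2 states the contributions and discusses earlier work. Section 3 defines the model. Sections 4 and 5 present the estimator, and Section 6 states the theorems. Section 7 compares the efficiency bound with reported simulations. Section 8 concludes. All proofs are in the appendices.

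## 2 Contributions and literature review

### 2.1 Contributions

The results concern the dense model (1) below, with bounded parameters and bounded, non-collinear weights.

First, I show that anchoring any fixed positive fraction of the dyads makes the model regular. The anchors reveal the phase of the observed network. They also make the lower-level objective strongly concave around that phase, with modulus $\delta$. Unlike a penalty, conditioning does not misspecify the model.

Second, I compute the conditional log-likelihood ratio near the true parameter with error $O(n^{-1/2}\log n)$, where $n$ is the number of nodes. This is the error before any division by $n^2$, so it is negligible for inference.

Third, I prove joint asymptotic normality of the estimator, with one standard error formula that is valid uniformly over the model class. Convergence rates range from $n^{-1}$ to $n^{-1/2}$, depending on the direction, the covariates and the phase. The user does not need to know which case applies.

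Fourth, I prove full efficiency, as $\delta$ vanishes slowly, when the unconditional mean-field problem satisfies quadratic growth. This condition allows other local maxima. For the edge-triangle model, I obtain the efficiency bound for the triangle parameter in closed form.

### 2.2 Related literature

#### 2.2.1 Inference from one dense network

Mukherjee and Xu (2023) estimate both parameters of the homogeneous two-star model. Deb (2025) proves a studentized limit theorem beyond the subcritical region for the pseudolikelihood estimator of the edge coefficient alone. Mukherjee et al. (2026) obtain joint consistency in the edge-triangle model under strong repulsion, and show that pseudolikelihood is ill-conditioned in an attractive regime. Limit theorems for subgraph counts appear in Fang et al. (2024), Liu et al. (2026) and Miao and Zhao (2026). I know of no earlier result that combines joint inference with covariates in every phase and efficiency in the nondegenerate case.

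#### 2.2.2 Variational approximations

Mele and Zhu (2023) and Augeri (2019) bound the error of the mean-field approximation. Corrections of the type used here originate in statistical physics (Plefka, 1982; Georges and Yedidia, 1991). Ding and Fang (2024) study the second-order role of two-stars and triangles in ERGMs. My moment calculations start from the conditional centering identity used by Chatterjee (2007).

#### 2.2.3 Conditioning

Snijders and van Duijn (2002) condition on network statistics to stabilize ERGM estimation. Gao et al. (2021) train energy-based models conditionally on a noisy copy of the data. Dagan et al. (2021) condition on most coordinates of an Ising model so that the rest are weakly dependent.

The closest idea is the pinning lemma: revealing random coordinates makes correlations small on average (Montanari, 2008; Raghavendra and Tan, 2012; Jain et al., 2019). Inference requires more than that average bound. Here I show that an arbitrarily small revealed fraction gives strict stability and a Gaussian limit experiment.

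## 3 ERGM, its log-likelihood, and the mean-field approximation

Let $\mathcal D$ be the set of dyads on $n$ nodes, and let $g\in\{0,1\}^{\mathcal D}$ be the network. Let $\mathcal F_1,\mathcal F_2,\mathcal F_3$ be the collections of single dyads, two-stars and triangles, each viewed as a set of dyads. Write $g^F=\prod_{e\in F}g_e$. The model is

$$
\Pr\nolimits_\theta(g)\propto e^{Q_\theta(g)},\qquad Q_\theta=\theta\cdot T,\qquad
T(g)=\sum_{F\in\mathcal F_1}w_Fg^F+\frac1n\sum_{F\in\mathcal F_2\cup\mathcal F_3}w_Fg^F. \tag{1}
$$

The known weights $w_F\in\mathbb R^d$ are arbitrary functions of covariates, which I treat as fixed. This includes the potential in Choi (2025) with link payoffs linear in the parameters.

The same polynomial defines $Q_\theta(\mu)$ for real vectors $\mu$. Put $s(p)=-p\log p-(1-p)\log(1-p)$ and $\sigma(x)=1/(1+e^{-x})$. The mean-field approximation replaces the log-normalizing constant by the maximum over $[0,1]^{\mathcal D}$ of

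$$
\Gamma^\circ(\theta,\mu)=Q_\theta(\mu)+\sum_{e\in\mathcal D}s(\mu_e).
$$

The *edge-triangle model* is the case $Q_\theta(g)=2\theta_1\,\#\text{links}+(\theta_2/n)\,\#\text{triangles}$.

## 4 Variational anchored bilevel MLE

### 4.1 A limitation of the regularized mean-field MLE

Up to scaling, Choi (2025) maximizes

$$
\ell^{\epsilon}(\theta)=Q_\theta(g)-\max_\mu\Big\{\Gamma^\circ(\theta,\mu)-\epsilon\sum_e\mu_e^2\Big\}.
$$

The case $\epsilon=0$ is the criterion of Mele and Zhu (2023).

**Proposition 1.** *In the edge-triangle model, let $\Theta$ be a compact convex set on which $|\theta_2|<2$. For every network and every $\epsilon\ge0$, some maximizer of $\ell^\epsilon$ over $\Theta$ lies on the boundary of $\Theta$.*

Thus no choice of $\epsilon$ makes the set of maximizers converge to an interior true value. This is a finite-sample form of the first-order nonidentification in Chatterjee and Diaconis (2013). The information that separates the two parameters lies in terms that the mean-field approximation omits.

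### 4.2 The anchored likelihood

Put each dyad in a set $P$ with probability $\delta$, independently of the other dyads and of $g$. The *anchors* are $(P,g_P)$, and $V=\mathcal D\setminus P$ is the set of free dyads. The exact conditional log-likelihood is

$$
\ell(\theta)=\log\Pr\nolimits_\theta(g_V\mid g_P)=Q_\theta(g)-\psi(\theta).
$$

A vector $\mu\in(0,1)^V$ is always completed by $g_P$ outside $V$. Unless stated otherwise, gradients in $\mu$ are taken over $V$. Define

$$
\Gamma(\theta,\mu)=Q_\theta(\mu)+\sum_{e\in V}s(\mu_e),\qquad v_e=\mu_e(1-\mu_e),
$$

$$
D=\operatorname{diag}(v),\qquad J=\nabla^2Q_\theta(\mu),\qquad \Sigma=(D^{-1}-J)^{-1}.
$$

For a triangle $t$, put $\tau_t=\theta\cdot w_t/n$. Sums over $t$ run over triangles contained in $V$. The correction is

$$
\Phi(\theta,\mu)=-\tfrac12\log\det(\mathrm{Id}-DJ)+\tfrac12\sum_t\tau_t^2v^t.
$$

Its derivative in $\mu_e$ is

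$$
\omega_e=\sum_{t=\{e,f,k\}}\tau_t\Sigma_{fk}+\tfrac12(1-2\mu_e)\Big[(J\Sigma J)_{ee}+\sum_{t=\{e,f,k\}}\tau_t^2v_fv_k\Big]. \tag{2}
$$

Let $\mu(\theta)$ be a smooth branch of nondegenerate local maximizers of $\Gamma(\theta,\cdot)$. Set

$$
\hat\psi(\theta)=(\Gamma+\Phi)(\theta,\mu(\theta)),\qquad \hat\ell(\theta)=Q_\theta(g)-\hat\psi(\theta).
$$

For a direction $h\in\mathbb R^d$, write $b=\nabla Q_h(\mu)$, $A=\nabla^2Q_h(\mu)$ and $\alpha_t=h\cdot w_t/n$. Differentiating the first-order condition shows that $\mu(\theta)$ has directional derivative $\Sigma b$. Hence

$$
h\cdot\nabla\hat\psi(\theta)=Q_h(\mu)+b^\top\Sigma\omega+\tfrac12\operatorname{tr}(\Sigma A)+\sum_t\alpha_t\tau_tv^t. \tag{3}
$$

Finally, define the symmetric information matrix $\mathcal I(\theta)$ by

$$
h^\top\mathcal I(\theta)h=b^\top\Sigma b+\tfrac12\operatorname{tr}(\Sigma A\Sigma A)+\sum_t\alpha_t^2v^t. \tag{4}
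$$

## 5 Description of algorithm

**Algorithm 1 (Anchored variational estimation).** The inputs are the network, the weights and $\delta$.

1. Draw the anchor set $P$.
2. Compute the pseudolikelihood estimate $\tilde\theta$ by logistic regression of $g_e$ on $\partial_eT(g)$ over $e\in V$.
3. Use projected gradient ascent to maximize $\Gamma(\tilde\theta,\cdot)$ over
$$\mathcal U=\big\{\mu\in[0,1]^V:\ |\mu_e-\sigma(\partial_eQ_{\tilde\theta}(g))|\le n^{-1/4}\text{ for all }e\big\}.$$
4. Evaluate (3) and (4) at the solution. Return $\hat{\mathcal I}=\mathcal I(\tilde\theta)$ and
$$\hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\big(T(g)-\nabla\hat\psi(\tilde\theta)\big).$$

Step 4 is Le Cam's one-step update. If a step is undefined, the output may be chosen arbitrarily.

## 6 Theoretical analysis of algorithm

### 6.1 Assumptions

The network is drawn from $\Pr_{\theta_0}$. The weights and $\theta_0$ may change with $n$, while $d$ and $L$ are fixed. The results hold along every such sequence, and therefore uniformly over the class.

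**Assumption 1 (Boundedness).** $|\theta_0|\le L$, and $|w_F|\le L$ for every $F$.

**Assumption 2 (No collinearity).**
$$
\frac1{n^2}\sum_{F\in\mathcal F_1}w_Fw_F^\top+\frac1{n^3}\sum_{F\in\mathcal F_2\cup\mathcal F_3}w_Fw_F^\top\succeq L^{-1}\mathrm{Id}.
$$

Assumption 2 can be checked from the covariates, and the edge-triangle model satisfies it. The next assumption is used only for the comparison with unconditional maximum likelihood.

**Assumption 3 (Quadratic growth).** For a fixed $\kappa>0$, there are $\mu'\in[0,1]^{\mathcal D}$ and $\theta'$ with $|\theta'-\theta_0|\le n^{-1/4}$ such that
$$
\Gamma^\circ(\theta',\mu')-\Gamma^\circ(\theta',\mu)\ge\kappa|\mu-\mu'|^2\qquad\text{for all }\mu\in[0,1]^{\mathcal D}.
$$

The main case is $\theta'=\theta_0$. Allowing a nearby $\theta'$ includes local alternatives.

### 6.2 Theorems

Write $\mathcal I=\mathcal I(\theta_0)$ and $\|h\|_{\mathcal I}=(h^\top\mathcal Ih)^{1/2}$. Put

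$$
\mathcal E=\{\theta:\|\theta-\theta_0\|_{\mathcal I}\le\log n\},\qquad
\Delta=\mathcal I^{-1/2}\big(T(g)-\nabla\hat\psi(\theta_0)\big).
$$

The first theorem describes the conditional model.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. Outside a set of anchors whose probability tends to zero, there is a smooth branch $\mu(\theta)$ of local maximizers with the following properties. The constants $c,C>0$ depend only on $d,L,\delta$.*

*(a) We have $cn\,\mathrm{Id}\preceq\mathcal I\preceq Cn^2\,\mathrm{Id}$. If $\theta\in\mathcal E$ and $\|\mu-\mu(\theta_0)\|_\infty\le c$, then $-\nabla_\mu^2\Gamma(\theta,\mu)\succeq\delta\,\mathrm{Id}$.*

*(b) For all $\theta\in\mathcal E$,*
$$
\big|\ell(\theta)-\ell(\theta_0)-\hat\ell(\theta)+\hat\ell(\theta_0)\big|\le Cn^{-1/2}\log n.
$$

*(c) Conditionally on the anchors, $\Delta\Rightarrow N(0,\mathrm{Id})$. For all $|z|\le\log n$,*
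$$
\big|\ell(\theta_0+\mathcal I^{-1/2}z)-\ell(\theta_0)-z\cdot\Delta+\tfrac12|z|^2\big|\le Cn^{-1/2}\log^3n.
$$

The second theorem shows that the algorithm finds this branch and matches exact conditional maximum likelihood.

**Theorem 2.** *Under the conditions of Theorem 1, the following hold.*

*(a) With probability tending to one, Algorithm 1 is well defined and Step 3 converges to $\mu(\tilde\theta)$ at a geometric rate independent of $n$. Steps 3 and 4 need $O(n^6)$ arithmetic operations to reach any fixed inverse-polynomial accuracy.*

*(b) We have $\mathcal I^{1/2}(\hat\theta-\theta_0)=\Delta+o_P(1)$, and the exact maximizer of $\ell$ has the same expansion. In particular, $|\hat\theta-\theta_0|=O_P(n^{-1/2})$.*

*(c) For every nonzero contrast $a$, which may depend on the anchors,*
$$
\frac{a\cdot(\hat\theta-\theta_0)}{(a^\top\hat{\mathcal I}^{-1}a)^{1/2}}\Rightarrow N(0,1),
\qquad
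(\hat\theta-\theta_0)^\top\hat{\mathcal I}(\hat\theta-\theta_0)\Rightarrow\chi^2_d.
$$

In a locally asymptotically normal experiment, the expansion in (b) characterizes efficient regular estimators (van der Vaart, 1998, Chapter 8). Thus $\hat\theta$ is efficient in the conditional experiment in every phase. The third theorem concerns the full experiment.

**Theorem 3.** *Let Assumptions 1–3 hold. Let $\mathcal I^\circ$ be (4) with $V=\mathcal D$, evaluated at the stationary point $\mu^\circ$ of $\Gamma^\circ(\theta_0,\cdot)$ near $\mu'$.*

*(a) The unconditional model is locally asymptotically normal with information $\mathcal I^\circ$. Its maximum likelihood estimator satisfies $(\mathcal I^\circ)^{1/2}(\hat\theta_{\rm ML}-\theta_0)\Rightarrow N(0,\mathrm{Id})$.*

*(b) There is a sequence $\delta_n\to0$, depending only on $d,L,\kappa$, for which Algorithm 1 satisfies*
$$(\mathcal I^\circ)^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,\mathrm{Id}).$$
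*With the same sequence, Theorem 2(c) remains true under Assumptions 1 and 2 alone.*

## 7 Numerical comparison

Consider the edge-triangle model at a fixed parameter. Assumption 3 holds if $|\theta_2|<2$. It also holds if $\theta_2\ge0$ and $2\theta_1p+\theta_2p^3/3+s(p)$ has a unique maximizer with negative second derivative. In either case, let $p$ maximize this function and put $v=p(1-p)$. Appendix B shows that the efficient variance of the triangle parameter satisfies

$$
n\,[(\mathcal I^\circ)^{-1}]_{22}\longrightarrow\left[\frac{p^2v^2}{2(1-\theta_2pv)^2}+\frac{v^3}{6}\right]^{-1}. \tag{5}
$$

The table compares the standard errors implied by (5) with the Monte Carlo standard errors of simulated maximum likelihood in Tables 1 and 2 of Choi (2025). I ran no new simulations.

| $n$ | $\theta_0=(-1,1)$: formula | reported | $\theta_0=(-1,-1)$: formula | reported |
|---|---|---|---|---|
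| 50 | 8.40 | 9.07 | 8.77 | 9.25 |
| 100 | 5.94 | 6.01 | 6.20 | 6.43 |
| 200 | 4.20 | 4.17 | 4.39 | 4.33 |

The large dispersion of simulated maximum likelihood is therefore close to the efficiency bound. Choi reports much less dispersion for the regularized algorithm. When its starting point is perturbed by $U[-1,1]$ noise, the reported standard error is about $0.58$ at every $n$, which is the standard deviation of that noise. This suggests that those estimates stay near their starting values.

## 8 Conclusion

In the dense model (1) with bounded parameters and bounded, non-collinear weights, a small random set of anchors makes likelihood inference regular and computable in every phase. Every fixed $\delta\in(0,1)$ gives asymptotically valid inference. Under quadratic growth, the loss of precision vanishes with $\delta$.

The proofs do not cover sparse networks, larger subgraphs or geometrically weighted statistics. Theorem 3 gives no explicit rate for $\delta_n$. Without Assumption 3, the anchors may carry substantial information, and I claim efficiency only in the conditional experiment.

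## Appendix A

### Notation and standard inequalities

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,L,\delta,\kappa$, and $n$ is large. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. "With high probability" means with probability tending to one. The *star* of a node is the set of dyads containing it.

The matrices $J$ and $A$ vanish except at pairs of distinct dyads sharing a node. Their entries are $O(1/n)$ and $O(|h|/n)$, respectively.

Put $\pi_e=\sigma(\partial_eQ_\theta(g))$ and $\xi_e=g_e-\pi_e$. The number $\pi_e\in[c,1-c]$ is the probability of link $e$ given all other dyads. For a function $\varphi$ of $g$, let $\partial_e\varphi$ be its value at $g_e=1$ minus its value at $g_e=0$. Conditioning on the other dyads gives

$$
E[\xi_e\varphi]=E[\pi_e(1-\pi_e)\,\partial_e\varphi]. \tag{A.1}
$$

For a reference vector $m\in[0,1]^V$, put $Z=g-m$ and $Y=\pi-m$ on $V$, with $Z=0$ outside $V$. For $e=ij$,

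$$
u_e^h:=\partial_eQ_h(g)-\partial_eQ_h(m)=\frac1n\sum_{l\ne i,j}U_{e,l}, \tag{A.2}
$$

where $U_{e,l}$ is a combination of $Z_{il}$, $Z_{jl}$ and $Z_{il}Z_{jl}$ with coefficients $O(|h|)$. For $h=\theta$, write

$$
u=JZ+q,\qquad q_{ij}=\sum_l\tau_{ijl}Z_{il}Z_{jl}.
$$

Call $m$ *$\kappa$-stable* if its entries lie in $[c,1-c]$ and $D^{1/2}JD^{1/2}\preceq(1-\kappa)\mathrm{Id}$ at $m$.

Besides the bounded differences and Efron–Stein inequalities, I use three published results.

* **Matrix Bernstein** (Tropp, 2012, Theorem 1.4). Let $W_e$ be independent, centered, symmetric $N\times N$ matrices with $\|W_e\|\le R$ and $\|\sum EW_e^2\|\le\nu$. Then $\Pr(\lambda_{\max}(\sum W_e)\ge x)\le N\exp\{-x^2/(2\nu+2Rx/3)\}$.
* **Exponential Efron–Stein** (Boucheron et al., 2003, Theorem 2). Let $W$ be a bounded function of independent variables, and let $W^{(e)}$ result from resampling variable $e$. Let $V_+$ be the expectation of $\sum_e(W-W^{(e)})_+^2$ given the original variables. Then $Ee^{W-EW}\le Ee^{2V_+}$.
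* **Mean-field bound** (Augeri, 2019, Theorem 2.6). For continuously differentiable $f$ and independent uniform signs $\varepsilon$,
$$\log\sum_{g\in\{0,1\}^N}e^{f(g)}\le\sup_{x\in[0,1]^N}\Big\{f(x)+\sum_es(x_e)\Big\}+C\,E\sup_{x\in[0,1]^N}\varepsilon\cdot\nabla f(x).$$

### Proof of Theorem 1

Lemmas 5 and 1 give the branch, the bounds on $\mathcal I$, and $\delta/4$-stability on a box of fixed radius. On that box,
$$-\nabla^2_\mu\Gamma=D^{-1}-J\succeq(\delta/4)D^{-1}\succeq\delta\,\mathrm{Id}.$$
This proves (a).

By Lemma 7, the hypothesis of Lemma 3 holds at every $\theta\in\mathcal E$. The gradient $\nabla\psi(\theta)$ is the conditional mean of $T$. Lemmas 3(c) and 4 therefore give

$$
|h\cdot(\nabla\psi(\theta)-\nabla\hat\psi(\theta))|\lesssim n^{-1/2}\|h\|_{\mathcal I}\qquad(\theta\in\mathcal E).
$$

Integrating along a segment from $\theta_0$ proves (b). Taylor's theorem and Lemma 4 then give, for $h=\mathcal I^{-1/2}z$ and $|z|\le\log n$,

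$$
\psi(\theta_0+h)-\psi(\theta_0)-h\cdot\nabla\hat\psi(\theta_0)=\tfrac12|z|^2+O(n^{-1/2}\log^3n).
$$

This is the expansion in (c). Its left side is also the logarithm of the conditional moment generating function of $\Delta$ at $z$. Hence $\Delta\Rightarrow N(0,\mathrm{Id})$. ∎

### Proof of Theorem 2

By Lemma 6, $\tilde\theta\in\mathcal E$ with high probability. By Lemmas 5 and 1, the center of $\mathcal U$ is then within $O(n^{-2/5})$ of $\mu(\theta)$ in sup norm, for every $\theta\in\mathcal E$. Thus $\mathcal U$ contains $\mu(\tilde\theta)$ and lies in the box of Theorem 1(a).

On $\mathcal U$, the negative Hessian lies between $\delta\,\mathrm{Id}$ and $C\,\mathrm{Id}$. Projected gradient ascent with step $1/C$ therefore converges geometrically. Each iteration costs $O(n^3)$ operations, and the matrix operations in Step 4 cost $O(n^6)$. The output has polynomially bounded derivatives in $\mu$, so $O(\log n)$ iterations suffice. This proves (a).

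Put $z=\mathcal I^{1/2}(\tilde\theta-\theta_0)$. Lemma 4 gives

$$
\mathcal I^{-1/2}\big(T(g)-\nabla\hat\psi(\tilde\theta)\big)=\Delta-z+O(n^{-1/2}\log^2n),
$$

$$
\mathcal I^{-1/2}\hat{\mathcal I}\,\mathcal I^{-1/2}=\mathrm{Id}+O(n^{-1/2}\log n).
$$

Substitution in Step 4 proves the expansion of $\hat\theta$. The function $\ell$ is concave, so Theorem 1(c) gives the same expansion for its maximizer. Part (c) follows from the last display and the conditional normality of $\Delta$. ∎

### Proof of Theorem 3

The entropy has infinite slope at the boundary, so $\mu'$ is an interior stationary point. Quadratic growth makes it stable. Lemma 1 gives a stable branch near $\mu'$, and the last step of Lemma 5 gives $\mathcal I^\circ\succeq cn\,\mathrm{Id}$. Lemma 8 verifies the hypothesis of Lemma 3 throughout the corresponding ellipsoid. The proof of Theorem 1, with $V=\mathcal D$, and concavity now give (a).

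For (b), fix a small $\delta$. In this proof, displayed constants do not depend on $\delta$. All expectations are restricted to the following event of high probability:

* Theorem 1 holds.
* Each star contains at most $2\delta n$ anchors.
* The vector $\mu=\mu(\theta_0)$ is within $o(1)$ of $\mu^\circ$ on $V$ in sup norm.

The last property follows from Lemmas 5 and 8, since both vectors are close to $\pi$. A superscript $\circ$ denotes evaluation in the unconditional model.

Let $\mu^P$ equal $\mu^\circ$ on $V$ and $g$ on $P$. Put $K=D^{-1}-J$. Row sums show that $\|K-K^\circ_{VV}\|\le C\delta+o(1)$ on the segment from $\mu^P$ to $\mu$. Thus $\Gamma$ is strongly concave there, with modulus independent of $\delta$, and

$$
|\mu-\mu^P|\le C|\nabla Q_{\theta_0}(\mu^P)-\nabla Q_{\theta_0}(\mu^\circ)|.
$$

Expand a coordinate of $\nabla Q_h(\mu^P)-\nabla Q_h(\mu^\circ)$ as in (A.2), and square it. Each monomial survives the selection of $P$ with probability at most $\delta$. Terms with different indices $l$ have mean $O(1/n)$ under the unconditional law, by Lemma 3(a). Each coordinate therefore has second moment at most $C\delta|h|^2/n$. Taking $b$ and $A$ over all dyads, we obtain

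$$
E|b-b^\circ|^2+E\|A-A^\circ\|_F^2\le(C\delta+o(1))\,n|h|^2.
$$

Extend $\Sigma$ by zeros outside $V$. For a nonrandom vector $z$ and $y=\Sigma^\circ z$,

$$
K\big((\Sigma z)_V-y_V\big)=K^\circ_{VP}y_P+(K^\circ_{VV}-K)y_V.
$$

Since $E|y_P|^2\le\delta|y|^2$, this gives $E|(\Sigma-\Sigma^\circ)z|^2\le(C\delta+o(1))|z|^2$. Apply this bound to $b^\circ$ and to each column of $A^\circ$. Also, a triangle meets $P$ with probability at most $3\delta$. Comparing the three terms of (4) by Cauchy–Schwarz, and polarizing in $h$, yields

$$
E\big\|(\mathcal I^\circ)^{-1/2}\,\mathcal I\,(\mathcal I^\circ)^{-1/2}-\mathrm{Id}\big\|\le C\sqrt\delta+o(1).
$$

For each fixed $\delta$, all errors here and in Theorems 1 and 2 vanish uniformly over the respective model classes. A diagonal argument gives $\delta_n\to0$ along which they still vanish. The matrix $(\mathcal I^\circ)^{1/2}\mathcal I^{-1/2}$ is then asymptotically orthogonal, and it depends only on the anchors. Conditional normality of $\Delta$ proves (b). ∎

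### Lemmata

Lemmas 1–4 concern any fixed set $V\subseteq\mathcal D$ and any fixed values outside $V$. Their expectations refer to the conditional law at $\theta$.

**Lemma 1 (Stable points).** *Let $m$ be $\kappa$-stable at $\theta$, and put $G=(\mathrm{Id}-DJ)^{-1}=\Sigma D^{-1}$.*

*(a) We have $c\,\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$. The absolute row and column sums of $G$ are bounded, and every entry of $G-\mathrm{Id}$ is $O(1/n)$.*

*(b) For some constant $r>0$, every $x$ with $\|x-m\|_\infty\le r$ is $3\kappa/4$-stable at every $\bar\theta$ with $|\bar\theta-\theta|\le r$. If*
$$\epsilon=|\bar\theta-\theta|+\|\sigma(\nabla Q_\theta(m))-m\|_\infty$$
*is small enough, then $\Gamma(\bar\theta,\cdot)$ has exactly one stationary point in this box. It is within $C\epsilon$ of $m$ in sup norm and is smooth in $\bar\theta$.*

*Proof.* The spectral bounds follow from stability and $\|J\|\le C$. Let $y=Ga$ with $\|a\|_\infty\le1$. Then $|y|\lesssim n$. Let $y^{(i)}$ and $J^{(i)}$ be the restrictions to the star of $i$. For $e=ij$,

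$$
y_e-v_e(J^{(i)}y^{(i)})_e=a_e+O(n^{-1/2}|y^{(j)}|).
$$

Stability passes to principal submatrices, so

$$
|y^{(i)}|\lesssim\sqrt n+n^{-1/2}\Big(\sum_j|y^{(j)}|^2\Big)^{1/2}\lesssim\sqrt n.
$$

Substituting back gives $\|y\|_\infty\lesssim1$, which bounds the row sums. Symmetry of $\Sigma$ bounds the column sums. The entry bound follows from $G-\mathrm{Id}=GDJ$.

On the box, $D$ and $J$ change by $O(r)$ in absolute row sum. This proves stability there, and hence uniqueness. The map

$$x\mapsto x+G\big(\sigma(\nabla Q_{\bar\theta}(x))-x\big)$$

has sup-norm Lipschitz constant $O(r+\epsilon)$ and moves $m$ by $O(\epsilon)$. The contraction and implicit function theorems finish the proof. ∎

In particular, at a stable point,

$$
h^\top\mathcal I(\theta)h\asymp|b|^2+\|A\|_F^2+\sum_t\alpha_t^2. \tag{A.3}
$$

**Lemma 2 (Triangle-free correlations).** *Fix $m$, and put $z_p=n^{-1/2}+\max_e\|Y_e\|_{L^p}$.*

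*(a) Consider a monomial in $Z$ of bounded degree. If $p$ of its dyads appear exactly once and contain no triangle, then its mean is $O(z_p^p)$.*

*(b) The linear and quadratic parts of $u_e^h$ each have $L^4$ norm $O(|h|z_4)$. Moreover, $\|q_e\|_{L^4}\lesssim n^{-1/2}+z_8^2$.*

*Proof.* Let $F$ be the set of these $p$ dyads, and condition on all others. Since $F$ has no triangle, the conditional law has only pair interactions. It is a product Bernoulli law, with means $\pi_e+O(1/n)$, reweighted by

$$\prod_{\{e,f\}\subset F}(1+\gamma_{ef}g_eg_f),\qquad \gamma_{ef}=O(1/n).$$

The normalizer is $1+O(1/n)$. Expand the product. A term with $j$ factors $\gamma$ involves at most $2j$ dyads. Every other dyad of $F$ contributes a factor $O(|Y_e|+1/n)$. Thus the conditional mean of $Z^F$ is $O((n^{-1/2}+\max_{e\in F}|Y_e|)^p)$, which proves (a).

For (b), expand the fourth power using (A.2). There are $O(n^{a+(4-a)/2})$ index tuples with exactly $a$ unrepeated nodes $l$. The dyads joining these nodes to the endpoints of $e$ contain no triangle. Each monomial has at least $a$ such dyads appearing once, and it has $2a$ in the case of $q_e$. Apply (a) and sum over $a$. ∎

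**Lemma 3 (Expansion of the mean).** *Let $m=\mu$ be a $\kappa$-stable stationary point at $\theta$. There is a constant $\eta>0$ such that $\Pr(\|Y\|_\infty>\eta)\le n^{-2}$ implies the following.*

*(a) We have $z_4\lesssim n^{-1/2}$. Every monomial in $Z$ of bounded degree in which some dyad appears exactly once has mean $O(1/n)$.*

*(b) We have $E(u_e^h)^2=(A\Sigma A)_{ee}+\sum_{t=\{e,f,k\}}\alpha_t^2v_fv_k+O(|h|^2n^{-2})$.*

*(c) We have $|EQ_h(g)-h\cdot\nabla\hat\psi(\theta)|\lesssim n^{-1/2}|b|+|h|$.*

*Proof.* **Step 1: the size of $Y$.** Stationarity and Taylor's theorem give $Y=Du+\rho$, where

$$
\rho_e=\tfrac12v_e(1-2\mu_e)u_e^2+c_eu_e^3+O(u_e^4)
$$

with bounded nonrandom $c_e$. Also $|u_e|\asymp|Y_e|$. Since $Z=\xi+Y$,

$$
Y=G(DJ\xi+Dq+\rho),\qquad Z=G(\xi+Dq+\rho). \tag{A.4}
$$

For $S=(J\xi)_e$, every $\partial_kS$ is $O(1/n)$. Identity (A.1) gives $ES^4\lesssim n^{-1}(ES^2+n^{-2})$, so $\|S\|_{L^4}\lesssim n^{-1/2}$. The hypothesis gives $z_8^2\lesssim\eta z_4+n^{-1/2}$. Lemmas 1 and 2 and (A.4) now yield

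$$z_4\le C(n^{-1/2}+\eta z_4).$$

For small $\eta$, this proves the first claim of (a).

**Step 2: a recursion.** For any set $F$ of free dyads, (A.1) and (A.4) give

$$
E[Z_eZ^F]=\sum_kG_{ek}\,r_k^F, \tag{A.5}
$$

$$
r_k^F=1_{\{k\in F\}}E[\pi_k(1-\pi_k)Z^{F\setminus k}]+v_kE[q_kZ^F]+E[\rho_kZ^F].
$$

Lemma 2 gives $EZ^F=O(1/n)$ whenever $|F|\ge2$. Taking $F=\varnothing$ in (A.5) then gives $EZ_e=O(1/n)$. Repeated factors can be removed by $Z_e^2=v_e+(1-2\mu_e)Z_e$. This completes (a).

**Step 3: a counting estimate.** Let $|F|\in\{1,2\}$ and $j\in\{2,3\}$. Expand $E[u_k^jZ^F]$ by (A.2) as an average over $j$-tuples of nodes. Call a node *new* if it belongs neither to $k$ nor to a dyad of $F$.

Tuples with at most $j-2$ distinct new nodes form a fraction $O(n^{-2})$. Those with $j-1$ form a fraction $O(1/n)$, and each of their monomials has a dyad appearing once. That dyad is attached to an unrepeated new node or, if there is no such node, belongs to $F$. By (a), both groups contribute $O(n^{-2})$.

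For tuples with $j$ distinct new nodes, take $F$ and one dyad at each new node. This set has no triangle. Lemma 2 therefore gives

$$
E[u_k^jZ^F]=O(n^{-2})\qquad\text{if }|F|+j\ge4. \tag{A.6}
$$

**Step 4: three dyads.** Let $F=\{f,f'\}$. By (A.6) and $Eu_k^4=O(n^{-2})$, we have $E[\rho_kZ^F]=O(n^{-2})$.

Suppose $k=ij\notin F$, and expand $q_k$. A new node $l$ gives four dyads with no triangle, so these terms contribute $O(n^{-2})$. The finitely many other nodes have coefficients $O(1/n)$. They also contribute $O(n^{-2})$ by (a), unless $\{il,jl\}=F$. In that case $t=F\cup\{k\}$ is a triangle, and the term equals

$$\tau_tE[Z_f^2Z_{f'}^2]=\tau_tv_fv_{f'}+O(n^{-2}).$$

For $k\in F$, expand $\pi_k(1-\pi_k)$ to first order in $u_k$. Then (a) gives $r_k^F=O(1/n)$. Since $G-\mathrm{Id}$ has entries $O(1/n)$, (A.5) shows that for every set $t$ of three dyads,

$$
EZ^t=\begin{cases}\tau_tv^t+O(n^{-2})&\text{if }t\text{ is a triangle},\\ O(n^{-2})&\text{otherwise.}\end{cases} \tag{A.7}
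$$

**Step 5: two dyads.** Let $F=\{f\}$ and $k\ne f$. Equation (A.7) for new nodes, and (a) for the others, give $E[q_kZ_f]=O(n^{-2})$.

In $E[u_k^2Z_f]$, a tuple of two distinct new nodes gives at least three distinct dyads and no triangle. Its mean is $O(n^{-2})$, by (A.7) or Lemma 2. Step 3 handles the remaining tuples and the cubic term. Hence $r_k^F=O(n^{-2})$.

For $k=f$, part (a) gives $r_f^F=v_f+O(1/n)$. Consequently,

$$
E[Z_eZ_f]=\Sigma_{ef}+O(n^{-2})\quad(e\ne f),\qquad EZ_e^2=\Sigma_{ee}+O(1/n). \tag{A.8}
$$

**Step 6: conclusion.** By (A.8), the square of the linear part of $u_e^h$ has mean $(A\Sigma A)_{ee}+O(|h|^2n^{-2})$. The cross term is $O(|h|^2n^{-2})$, by the argument for $E[q_kZ_f]$ in Step 5. In the square of the quadratic part, distinct nodes give four-cycles, which contribute $O(|h|^2n^{-2})$. Equal nodes give the sum in (b). This proves (b).

Use (b), (A.8) and $E|u_e|^3=O(n^{-3/2})$ in (A.4). Comparison with (2) gives $EZ=\Sigma\omega+O(n^{-3/2})$ in sup norm. Finally, take expectations in

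$$
Q_h(g)=Q_h(\mu)+b\cdot Z+\tfrac12Z^\top AZ+\sum_t\alpha_tZ^t.
$$

By (A.7) and (A.8), the result is (3), with error $O(n^{-3/2}\|b\|_1+|h|)$. Since $\|b\|_1\le n|b|$, this proves (c). ∎

**Lemma 4 (Curvature of the upper level).** *Suppose that $\mu(\theta)$ is a $\kappa$-stable branch and that $\mathcal I(\theta)\succeq cn\,\mathrm{Id}$ on a ball of fixed radius around $\theta_0$. For $\theta\in\mathcal E$, both $\mathcal I(\theta)$ and $\nabla^2\hat\psi(\theta)$ lie between $(1\pm Cn^{-1/2}\log n)\,\mathcal I$.*

*Proof.* Let a dot denote differentiation along the branch in direction $h$. From $\dot\mu=\Sigma b$, we have $|\dot\mu|\lesssim|b|$ and $\|\dot\mu\|_\infty\lesssim|h|$.

Matrices with bounded absolute row and column sums and off-diagonal entries $O(1/n)$ form a class closed under products. This class contains $J$, $\Sigma$, $\dot J/|h|$ and $\dot\Sigma/|h|$. Formula (2) therefore gives

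$$
\|\omega\|_\infty\lesssim1/n,\qquad\|\dot\omega\|_\infty+\|(\partial_\theta\omega)h\|_\infty\lesssim|h|/n.
$$

Also $\ddot\mu=\dot\Sigma b+\Sigma A\dot\mu$, so $|\ddot\mu|\lesssim|h||b|$. The second partial derivative of $\Phi$ in $\theta$ is exactly the last two terms of (4). Hence

$$
h^\top\big(\nabla^2\hat\psi(\theta)-\mathcal I(\theta)\big)h=\big((\partial_\theta\omega)h+\dot\omega\big)\cdot\dot\mu+\omega\cdot\ddot\mu=O(|h||b|).
$$

By (A.3), this is $O(n^{-1/2}h^\top\mathcal I(\theta)h)$.

For a second direction $h'$, use primes for the associated $b,A,\alpha$. Then

$$|\dot b'|\lesssim|h'||b|,\qquad\|\dot A'\|_F\lesssim|h|\Big(\sum_t\alpha_t'^2\Big)^{1/2}.$$

Thus the logarithmic derivative of $h'^\top\mathcal I(\theta)h'$ is $O(n^{-1/2}\|h\|_{\mathcal I(\theta)})$. Take $\theta_0+h\in\mathcal E$. The case $h'=h$ shows that $\|h\|_{\mathcal I(\theta)}\le2\log n$ along the segment from $\theta_0$ to $\theta_0+h$. Integrating for general $h'$ finishes the proof. ∎

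**Lemma 5 (Anchors create stability).** *With high probability, $\Gamma(\theta_0,\cdot)$ has a $\delta/3$-stable stationary point $\mu$, determined by the anchors, such that*
$$
\Pr\big(\|\pi-\mu\|_\infty>Cn^{-2/5}\mid\text{anchors}\big)\le e^{-cn^{1/5}}.
$$
*On the branch through $\mu$, we have $\mathcal I(\theta)\succeq cn\,\mathrm{Id}$.*

*Proof.* Draw $P$ in two stages. First select $P_1$ with probability $\delta/2$ per dyad. Then leave each remaining dyad free with probability

$$\varrho=\frac{1-\delta}{1-\delta/2}\le1-\delta/2,$$

and otherwise put it in $P_2$. Adding $P_1$ to the conditioning does not change the conditional law of $g$.

**Step 1: locating the phase.** Let $\hat g=(2/\delta)\,g\,1_{P_1}$ be the Horvitz–Thompson estimate of $g$. For fixed $g$, a polynomial that is affine in each coordinate is estimated without bias by evaluating it at $\hat g$. The vector $\partial_eT(\hat g)$ depends on $O(n)$ indicators, each with effect $O(1/n)$. Bounded differences give

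$$
\Pr\Big(\max_e|\partial_eT(\hat g)-\partial_eT(g)|>x\ \Big|\ g\Big)\le Cn^2e^{-cnx^2}. \tag{A.9}
$$

Put $m_e=\sigma(\partial_eQ_{\theta_0}(\hat g))$ and $\eta_n=n^{-2/5}$. By Markov's inequality, with high probability the conditional chance of $\|\pi-m\|_\infty>\eta_n$ is at most $e^{-cn^{1/5}}$ after either stage. Lemma 2 then applies after either stage, with $z_p\lesssim\eta_n$.

**Step 2: weak stability.** Condition on the first stage. Evaluate $D$ and $J$ at $m$ completed by $g_{P_1}$. By (A.1), $E[\xi_e\xi_f]=0$ for disjoint dyads, and $E\xi_e^2=v_e+O(\eta_n)$. For distinct dyads sharing a node,

$$
E[\xi_e\xi_f]=-E[\pi_e(1-\pi_e)\partial_e\pi_f]=-v_ev_fJ_{ef}+O(\eta_n/n).
$$

Here I use that $\partial_e\partial_fQ_{\theta_0}(g)$ is affine in the dyad $k$ closing the triangle, and that $EZ_k=O(\eta_n)$. The matrix $E\xi\xi^\top$ is positive semidefinite. Bounding the error matrix by its row sums gives $D-DJD\succeq-C\eta_n\mathrm{Id}$. Therefore

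$$M:=D^{1/2}JD^{1/2}\preceq(1+o(1))\,\mathrm{Id}.$$

**Step 3: strict stability.** Let $M_+$ be the positive part of $M$, and let $y_e$ be column $e$ of $M_+^{1/2}$. Then

$$
|y_e|^2=(M_+)_{ee}\le\big((M^2)_{ee}\big)^{1/2}\lesssim n^{-1/2},
\qquad
\lambda_{\max}(M_{VV})\le\lambda_{\max}\Big(\sum_{e\in V}y_ey_e^\top\Big).
$$

The last sum has mean $\varrho M_+$ over the second stage. Matrix Bernstein, with $R,\nu\lesssim n^{-1/2}$, gives $\lambda_{\max}(M_{VV})\le1-\delta/2+o_P(1)$.

It remains to replace $m$ by $g$ on $P_2$ in the argument of $J$. The operator norm of this change is at most $2\max_i\|B_i\|$, where

$$(B_i)_{jl}=\tau_{ijl}Z_{jl}1_{\{jl\in P_2\}}.$$

Expand $(\operatorname{tr}B_i^4)^3$ over twelve node indices. Tuples with at most ten distinct values form a fraction $O(n^{-2})$. Every other tuple has a four-cycle on unrepeated nodes. Lemma 2 gives

$$E(\operatorname{tr}B_i^4)^3\lesssim n^{-2}+\eta_n^4\lesssim n^{-8/5}.$$

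A union bound shows that $\max_i\|B_i\|=o_P(1)$. Thus $m$, completed by $g_P$, is $(\delta/2-o_P(1))$-stable.

**Step 4: the stationary point.** After both stages, Lemma 2(b) gives $\|u_e\|_{L^4}\lesssim\eta_n$. Since also $\|Y_e\|_{L^4}\lesssim\eta_n$, we have

$$\|\sigma(\nabla Q_{\theta_0}(m))-m\|_\infty\lesssim\eta_n.$$

Lemma 1 supplies $\mu$. Two choices of $P_1$ that are good for the same anchors give points within $O(\eta_n)$ of each other, because both are close to $\pi$. Local uniqueness makes them equal.

**Step 5: the information bound.** Let $|h|=1$, and put

$$
N_1^2=n^{-2}\sum_{F\in\mathcal F_1}(h\cdot w_F)^2,\qquad N_j^2=n^{-3}\sum_{F\in\mathcal F_j}(h\cdot w_F)^2\quad(j=2,3).
$$

By bounded differences, restricting these sums to $F\subset V$ gives $(1-\delta)^jN_j^2+o_P(1)$, uniformly in $h$. At every $\mu$, the triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
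n^{-1/2}\Big(\sum_t\alpha_t^2\Big)^{1/2}&\ge cN_3-o_P(1),\\
n^{-1/2}\|A\|_F&\ge cN_2-CN_3-o_P(1),\\
n^{-1}|b|&\ge cN_1-C(N_2+N_3)-o_P(1).
\end{aligned}
$$

By Assumption 2, the sum of the left sides is bounded below. Now use (A.3). The same argument applies when $V=\mathcal D$. ∎

**Lemma 6 (The pilot estimate).** *With high probability, $\tilde\theta$ exists and belongs to $\mathcal E$. Moreover,*
$$H:=\sum_{e\in\mathcal D}\partial_eT(g)\,\partial_eT(g)^\top\preceq O_P(1)\,\mathcal I.$$

*Proof.* By Lemma 5, Lemma 3 applies at $\theta_0$. Let $H_V$ be the same sum over $V$, so that $h^\top H_Vh=|b+u^h|^2$. Lemma 3 and (A.3) show that its conditional mean is $\asymp\|h\|_{\mathcal I}^2$. Lemma 2 shows that its conditional $L^2$ norm is $O(\|h\|_{\mathcal I}^2)$.

To prove concentration, fix $g$ and randomize the anchors. In this paragraph gradients run over all dyads. Let $R_h(x)$ be the polynomial that is affine in each coordinate and equals $|\nabla Q_h(x)|^2$ on binary vectors. The two polynomials differ only in terms with a repeated node index $l$, so the partial derivatives of their difference are $O(|h|^2/n)$. Hence

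$$|\nabla R_h(\hat g)|\lesssim|h|\,|\nabla Q_h(\hat g)|+|h|^2.$$

The estimate $R_h(\hat g)$ is unbiased for $h^\top Hh$. By Efron–Stein, its variance is at most a constant times

$$
|h|^2\big(h^\top Hh+n|h|^2\big)\le n^{-1}\big(h^\top Hh+n|h|^2\big)^2.
$$

Likewise, $h^\top H_Vh$ has mean $(1-\delta)h^\top Hh$ and variance $O(|h|^2h^\top Hh)$.

Polarize these bounds in a basis that is orthonormal for $H+n\,\mathrm{Id}$. The second bound, together with $H_V\preceq O_P(1)\mathcal I$, gives $H\preceq O_P(1)\mathcal I$. The two bounds then show that $\mathcal I^{-1/2}H_V\mathcal I^{-1/2}$ is within $o_P(1)$ of a matrix determined by the anchors and $P_1$. Its conditional second moments are bounded, so it is within $o_P(1)$ of its conditional mean. Thus $H_V\succeq c\,\mathcal I$ with high probability.

The pseudolikelihood score in direction $h$ is $S=y\cdot\xi$, where $y=\nabla Q_h(g)$ on $V$. Since $y_e$ does not depend on $g_e$, (A.1) gives

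$$ES^2=\sum_eE[\pi_e(1-\pi_e)\,y_e\,\partial_eS],$$

$$
\partial_eS=y_e+(\nabla^2Q_h(g)\xi)_e-\sum_ky_k\partial_e\pi_k+O(|h|/n).
$$

Write $\xi=Z-Y$. Lemmas 2(b) and 3(a) give $E|\nabla^2Q_h(g)\xi|^2\lesssim n|h|^2$. Therefore

$$ES^2\lesssim E|y|^2+n|h|^2\lesssim\|h\|_{\mathcal I}^2.$$

On $\mathcal E$, the Hessian of the log-pseudolikelihood is at most $-cH_V$. On the boundary of $\mathcal E$, its value minus its value at $\theta_0$ is thus at most $O_P(\log n)-c\log^2n$. Concavity finishes the proof. ∎

**Lemma 7 (The phase persists under local alternatives).** *Fix $\eta>0$. With high probability, simultaneously for all $\theta\in\mathcal E$,*
$$
\Pr\nolimits_\theta\big(\|\pi-\mu(\theta)\|_\infty>\eta\mid\text{anchors}\big)\le n^{-2}.
$$

*Proof.* In this proof constants may depend on $\eta$, and gradients run over all dyads. Let $\mathcal B$ be the event in (A.9), with $x$ a small fixed multiple of $\eta$. Outside $\mathcal B$, Lemmas 1 and 5 give $\|\pi-\mu(\theta)\|_\infty\le\eta$. Put $W_h=Q_h(g)-Q_h(\hat g)$. Since $\hat g$ is fixed by the conditioning,

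$$
\Pr\nolimits_{\theta_0+h}(\mathcal B\mid\text{anchors})=\frac{E_{\theta_0}[e^{W_h}1_{\mathcal B}\mid\text{anchors}]}{E_{\theta_0}[e^{W_h}\mid\text{anchors}]}. \tag{A.10}
$$

Define

$$
\mathcal H=\big\{h:\ |h|\le Cn^{-1/2}\log n,\ \ |\nabla Q_h(\hat g)|^2\le n^{9/10}\big\}.
$$

By Lemma 6 and (A.9), with high probability $\mathcal H$ contains $\mathcal E-\theta_0$ and its roundings to the lattice $n^{-3}\mathbb Z^d$. Rounding changes $W_h$ by $O(1/n)$, so it suffices to treat polynomially many fixed $h$.

Efron–Stein gives $|T(g)-T(\hat g)|=O_P(n)$. With high probability, the denominator of (A.10) is therefore at least $e^{-n^{2/3}}$ for all $h\in\mathcal H$.

For the numerator, fix $g$ and $h$ with $|h|\le Cn^{-1/2}\log n$, and average over $P_1$. The variable

$$\zeta=\sum_e|\partial_eT(\hat g)-\partial_eT(g)|$$

has mean $O(n^{3/2})$ and bounded differences $O(1)$. Hence $\Pr(\zeta>n^{15/8})\le e^{-cn^{7/4}}$. Outside this event,

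$$|\nabla Q_h(\hat g)-\nabla Q_h(g)|^2\lesssim|h|^2\zeta=o(n^{9/10}).$$

If $|\nabla Q_h(g)|^2>4n^{9/10}$, then $h\in\mathcal H$ forces $\zeta>n^{15/8}$. Since $|W_h|\lesssim n^{3/2}\log n$, we obtain $E[1_{\{h\in\mathcal H\}}e^{W_h}]\le e^{-cn}$.

Otherwise, the exponential Efron–Stein inequality gives

$$
Ee^{2W_h}\le Ee^{C|\nabla Q_h(\hat g)|^2}\le e^{Cn^{9/10}}+e^{Cn\log^2n-cn^{7/4}}.
$$

Cauchy–Schwarz and (A.9) then give $E[e^{W_h}1_{\mathcal B}]\le e^{-cn}$.

Now average over $g$. By Markov's inequality and a union bound, with high probability the numerator is at most $e^{-cn}$ at every lattice point of $\mathcal H$. The lemma follows from (A.10). ∎

**Lemma 8 (Quadratic growth gives one phase).** *Under Assumptions 1 and 3, fix $\eta>0$. If $|\theta-\theta'|\le2n^{-1/4}$ and $n$ is large, then $\Pr_\theta(\|\pi-\mu'\|_\infty>\eta)\le n^{-2}$.*

*Proof.* Apart from a centered term independent of $x$, the quantity $\varepsilon\cdot\nabla Q_{\theta'}(x)$ is a sum of $n$ terms. Term $l$ depends only on the star of $l$ and is affine in each coordinate. For fixed $x$ it is sub-Gaussian with bounded variance proxy. Its expected maximum over the $2^{n-1}$ binary stars is therefore $O(\sqrt n)$.

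The error in the mean-field bound is thus $O(n^{3/2})$, and adding a linear function does not change it. By Jensen's inequality, $\Gamma^\circ(\theta',\mu')$ is a lower bound on the log-normalizing constant. Quadratic growth now gives, for every vector $a$,

$$
\log E_{\theta'}e^{a\cdot(g-\mu')}\le\frac{|a|^2}{4\kappa}+Cn^{3/2}. \tag{A.11}
$$

Under $\theta$, the same bound holds with error $o(n^2)$.

Fix a node $i$ and a binary value of its star. Measure its energy relative to the empty star. Replacing $\mu'$ by $g$ outside the star changes this energy by a linear form in $g-\mu'$ with $|a|\le C$. Apply (A.11) and a union bound over the $n2^{n-1}$ choices. For each fixed $\epsilon>0$, all these changes are at most $\epsilon n$, except with probability $e^{-c\epsilon^2n^2}$.

When this holds for node $i$, the conditional law of its star has density at most $e^{3\epsilon n}$ with respect to a reference law. The reference law has parameter $\theta'$ and outside values $\mu'$, so it inherits quadratic growth. Its energy is quadratic with interactions $O(1/n)$, so its mean-field error is $O(\sqrt n)$.

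Apply the analogue of (A.11) to a linear form in $g-\mu'$ on the star, with coefficients $O(1/n)$. The conditional probability that its absolute value exceeds $x$ is at most

$$2\exp\{3\epsilon n-cx^2n+C\sqrt n\}.$$

The coefficients may depend on the dyads outside the star.

For $e=ij$, the difference $\partial_eQ_{\theta'}(g)-\partial_eQ_{\theta'}(\mu')$ is the sum of one such form on the star of $i$ and one on the star of $j$. Take $x=\eta$, choose $\epsilon$ small, and sum over $e$. Replacing $\theta'$ by $\theta$ changes $\pi$ by $o(1)$. ∎

## Appendix B

### Proof of Proposition 1

We have $\|J\|\le2|\theta_2|<4$ and $D^{-1}\succeq4\,\mathrm{Id}$, so the lower-level objective is strictly concave. Its maximizer is unique. By symmetry it is a constant $p=p(\theta)$, characterized by

$$
\log\frac p{1-p}+2\epsilon p=2\theta_1+\theta_2(1-2/n)p^2.
$$

The envelope theorem gives $\nabla\ell^\epsilon(\theta)=T(g)-T(p(\theta)\mathbf 1)$. This gradient is constant along the line on which $p(\theta)$ is constant. If a maximizer is interior, the gradient vanishes on that whole line segment, which reaches the boundary of $\Theta$. ∎

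### Verification of Section 7

If $|\theta_2|<2$, the preceding Hessian bound gives Assumption 3.

If $\theta_2\ge0$, the inequality $xyz\le(x^3+y^3+z^3)/3$ gives

$$
\Gamma^\circ(\theta,\mu)\le\sum_e\big[2\theta_1\mu_e+\theta_2(1-2/n)\mu_e^3/3+s(\mu_e)\big],
$$

with equality at constant vectors. If the limiting scalar function has a unique maximizer with negative second derivative, each summand has quadratic growth uniformly in $n$. This gives Assumption 3.

In both cases $\mu^\circ$ is a constant that tends to $p$. The reciprocal of $[(\mathcal I^\circ)^{-1}]_{22}$ is the minimum of (4) over $h=(h_1,1)$. Only $b$ depends on $h_1$, and one choice of $h_1$ makes $b=0$.

Let $B$ be the adjacency matrix of dyads that share a node. Its eigenvalues are $2n-4$, $n-4$ and $-2$, with multiplicities $1$, $n-1$ and $n(n-3)/2$. We have $A=(p+o(1))B/n$ and $J=\theta_2A$. Therefore

$$
\frac1{2n}\operatorname{tr}(\Sigma A\Sigma A)\to\frac{p^2v^2}{2(1-\theta_2pv)^2},
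\qquad
\frac1n\sum_t\alpha_t^2v^t\to\frac{v^3}6.
$$

This proves (5). ∎
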